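# How Much of the Factor Zoo Is Needed? Estimation of Latent Factor Models with Internal Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observed proxies identify the loadings of an approximate factor model in a fixed cross-section if they are exogenous and correlated with every factor. We ask how many proxies have to come from outside the panel. When factors and errors are independent and sub-Gaussian, and the factors are strong enough, the answer is the number of independent Gaussian factors. For the other directions we construct nonlinear functions of the panel that are exactly exogenous, although the errors may be dependent across units and non-Gaussian. We also determine how much non-Gaussianity is needed. Let $\delta$ be the Stein distance from Gaussianity of pervasive factors. The worst-case bias of principal components cannot be removed below $\delta\asymp N^{-3/2}$, and the loading space is exactly identified above it. Above $\delta\asymp N^{-1/2}$, an explicit estimator attains the rate $1/T$ available with observed factors. In between, the minimax risk decays polynomially in $T$, with an exponent of order $N\delta^2$.

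## 1. Introduction

A factor model describes an $N$-dimensional panel by
$$y_t=Af_t+\epsilon_t,\qquad t=1,\dots,T,\tag{1}$$
where $A$ is an $N\times K$ loading matrix, $f_t$ contains the latent factors, and $\epsilon_t$ is an error whose entries may be dependent. Principal component analysis (PCA) estimates the column space of $A$ with squared error of order $T^{-1}+N^{-2}$. The second term is a bias caused by the unknown error covariance, and a longer sample does not reduce it.

Fan, Ke and Liao (2021) and Wan, Li, Lu and Song (2024) remove this bias with observed proxies $x_t$. If the proxies are exogenous and correlated with all $K$ factors, the loading space is identified for fixed $N$. The FMSP estimator of Wan et al. pools a large collection of proxies, the "factor zoo", and can attain the oracle rate $T^{-1}$.

Most members of the zoo are themselves portfolios of stocks. A portfolio $x_t=w'y_t$ formed from the panel has $\mathbb E(\epsilon_tx_t)=\operatorname{cov}(\epsilon_t)w$, so it is never exogenous when the error covariance is nonsingular. This raises a question. *Can any function of the panel be a valid proxy, and how much of the zoo must come from outside?*

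We show that suitable nonlinear functions are valid. For example, let $K=1$, let $f_t=\pm1$ with equal probabilities, and take a portfolio $s_t=f_t+\eta_t$, where $\eta_t=w'\epsilon_t$. Then
$$\sin(\pi s_t/2)=f_t\cos(\pi\eta_t/2).$$
If $f_t$ and $\epsilon_t$ are independent, this payoff has mean zero given $\epsilon_t$, whatever the law of the errors. It is also correlated with $f_t$ when the portfolio is diversified. We call such payoffs *internal proxies*. They can be learned without knowing the law of the factors.

### 1.1. Related literature

Identification through non-Gaussianity goes back to Geary (1942) and Reiersøl (1950), and Lewbel (1997) builds instruments from higher moments of the data. The closest result is that of Ben-Moshe (2021) for regression with errors in all variables. He shows that the obstruction to identification is an independent Gaussian component that can be transferred from the regressors to the errors. The same obstruction appears here. His errors are either mutually independent or jointly Gaussian. Likewise, non-Gaussian component analysis assumes Gaussian noise (Blanchard et al., 2006), and noisy independent component analysis requires certain error cumulants to vanish (Bonhomme and Robin, 2009). We assume only a sub-Gaussian bound on the error vector, so the errors may contaminate every cumulant of $y_t$ of order two or more. The factors may also depend on each other.

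Our tools are the complex zeros of moment generating functions. Their absence forces Gaussianity (Marcinkiewicz, 1939), and Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021) give quantitative versions. It is classical that such zeros give unbiased estimators of zero in a location family; see Mattner (1992). Gassiat, Le Corff and Lehéricy (2022) use entire functions for identification when the noise has independent components. In partially linear models, Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) use non-Gaussianity to obtain orthogonality of high finite order. One of our lower bounds uses moment matching, as in the theory of finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020).

### 1.2. Contributions

On the methodological side, we construct internal proxies by a contour integral and combine them with any available outside proxies. The outside proxies need only cover the Gaussian factors, where earlier proxy methods require them to cover all factors.

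On the theoretical side, we locate the thresholds for identification and for root-$T$ estimation, and we find the minimax exponent between them. All three are determined up to constant factors. To our knowledge, they have not been obtained before, even for one factor.

Section 2 defines the estimator, Section 3 gives the main results, and Section 4 discusses their limits. All proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or operator norm, $P_A$ for the projection onto the column space of $A$, and $\mathbf e_j$ for the coordinate vectors. A prime denotes transposition without conjugation. For a random vector $v$ and complex $\zeta$, put $M_v(\zeta)=\mathbb Ee^{\zeta'v}$. We drop the index $t$ for a generic observation.

## 2. Methodology

Throughout, $f$ and $\epsilon$ are independent, centered and sub-Gaussian, with $\mathbb Eff'=I_K$ and $N>K$. We also observe $p\ge0$ outside proxies $x$.

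Let $W$ be an $N\times K$ matrix of portfolio weights, and write
$$s=W'y=Hf+\eta,\qquad H=W'A,\qquad \eta=W'\epsilon.$$
Then $M_s(\zeta)=M_f(H'\zeta)M_\eta(\zeta)$. For diversified portfolios $\eta$ is small, so $M_\eta$ has no zeros in a large ball. Every zero of the observable function $M_s$ in that ball therefore comes from the factors.

**Proposition 1 (Internal proxies).** *Let $\xi\in\mathbb C^K$ and $b\in\mathbb R^K$. Suppose that $M_s(\xi+zb)\ne0$ for $|z|=1$ and $M_\eta(\xi+zb)\neq0$ for $|z|\le1$. Define*
$$h(s)=\frac1{2\pi i}\oint_{|z|=1}\frac{e^{(\xi+zb)'s}}{M_s(\xi+zb)}\,dz,\qquad \gamma=\frac1{2\pi i}\oint_{|z|=1}\frac{\nabla M_f}{M_f}\big(H'(\xi+zb)\big)\,dz.$$
*Then $\mathbb E\{h(s)\mid\epsilon\}=0$ and $\mathbb E\{y\,h(s)\}=A\gamma$. Moreover, $b'H\gamma$ is the number of zeros of $z\mapsto M_f(H'(\xi+zb))$ in the unit disc.*

Thus $h(s)$ is exactly exogenous, and it is relevant whenever the contour encloses a zero.

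Some factors cannot be reached in this way. Let $\mathcal G$ be the set of $u\in\mathbb R^K$ such that $u'f$ is Gaussian and independent of the projection of $f$ on $u^\perp$. This is a linear subspace (see Section 3.1), and we call $\dim\mathcal G$ the *number of Gaussian factors*.

**Proposition 2 (Limits of an internal zoo).** *Let $\epsilon$ be Gaussian with nonsingular covariance. Let $x$ be a square-integrable vector function of $y$ with $\mathbb Ex\epsilon'=0$. Then $\mathbb E(x\,u'f)=0$ for all $u\in\mathcal G$. If $f$ has a finite Fisher information matrix $I_f$ for location, then $\operatorname{cov}(f-B'x)\succeq I_f^{-1}$ for every matrix $B$.*

In this setting, an exogenous zoo made from the panel cannot approximate factors of finite Fisher information with vanishing error, however large it is. It can nevertheless deliver the oracle rate for the loadings.

Our procedure, *Factor Model estimation with Internal Proxies* (FMIP), has one tuning parameter $R$. Split the sample into two parts of size $T_0=\lfloor T/2\rfloor$.

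1. Compute $\hat\Sigma=T_0^{-1}\sum y_ty_t'$ on the first part. Let $W$ contain its $K$ leading orthonormal eigenvectors, divided by the square root of its $K$-th eigenvalue if that is positive.

2. On the second part, put $s_t=W'y_t$ and $\hat M(\zeta)=T_0^{-1}\sum e^{\zeta's_t}$. For $\omega=(\xi,b)$ in
$$\Omega=\{\xi\in\mathbb C^K:\|\xi\|\le R\}\times\{b\in\mathbb R^K:\|b\|\le1\},$$
let $\hat\mu(\omega)=\min_{|z|=1}|\hat M(\xi+zb)|$ and
$$\hat h_t(\omega)=\frac{\hat\mu(\omega)^2}{2\pi i}\oint_{|z|=1}\frac{e^{(\xi+zb)'s_t}}{\hat M(\xi+zb)}\,dz,$$
with $\hat h_t(\omega)=0$ when $\hat\mu(\omega)=0$.

3. On the second part, compute $\hat c(\omega)=T_0^{-1}\sum y_t\hat h_t(\omega)$ and $\hat\Sigma_{xy}=T_0^{-1}\sum x_ty_t'$. Let $\hat P$ be the projection onto the $K$ leading eigenvectors of
$$\hat Q=\hat\Sigma_{xy}'\hat\Sigma_{xy}+\operatorname{Re}\int_\Omega\hat c(\omega)\overline{\hat c(\omega)}{}'\,d\omega,$$
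where $d\omega$ is the uniform probability measure.

Step 3 is the large-penalty limit of FMSP, applied to the zoo enlarged by the real and imaginary parts of the $\hat h_t(\omega)$. The weight $\hat\mu^2$ suppresses contours that pass near a zero. The procedure never has to locate a zero or determine its multiplicity.

## 3. Asymptotic Properties

### 3.1. Assumptions

Fix $K$ and constants $L,\kappa\ge2$.

**Assumption 1 (Tails and strength).** For all real vectors $v$ and $w$, and for some $\theta\ge1$,
$$M_f(v)\le e^{L^2\|v\|^2/2},\qquad M_\epsilon(w)\le e^{\|w\|^2/2},\qquad \mathbb E\|x\|^4\le L^4,\qquad \theta I\preceq A'A\preceq\kappa\theta I.$$

The bound on $\epsilon$ fixes the unit of measurement and limits its cross-sectional dependence. Pervasive factors have $\theta\asymp N$, and weak factors have $\theta=o(N)$.

**Assumption 2 (Dependence).** The triples $(f_t,x_t,\epsilon_t)$ are i.i.d., $f$ is independent of $\epsilon$, and $\mathbb Ex\epsilon'=0$.

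Wan et al. also assume sub-Gaussian tails and i.i.d. sampling. Independence of $f$ and $\epsilon$ is stronger than their zero-correlation condition. Remark 1 shows that some strengthening is necessary.

Put $\Gamma=\mathbb Exf'$, and define the Stein discrepancy
$$D_f(u)=\sup_{v\in\mathbb R^K,\ \|v\|\le1}\big|\mathbb E\{(u'f-i\,u'v)e^{iv'f}\}\big|.$$
This is a seminorm in $u$. By analytic continuation, it vanishes exactly when $\partial_uM_f(\xi)=(u'\xi)M_f(\xi)$ on $\mathbb C^K$. For unit $u$, this says that $M_f(\xi+zu)=M_f(\xi)e^{z^2/2}$ whenever $u'\xi=0$. Hence the null space of $D_f$ is $\mathcal G$.

**Assumption 3 (Relevance).** For every unit vector $u\in\mathbb R^K$, $\max\{\|\Gamma u\|,D_f(u)\}\ge\delta$.

Each direction must be either proxied or non-Gaussian. We take $0<\delta\le\delta_0$, where $\delta_0\le1$ is the constant of Lemma 4 and depends only on $K$.

A *structure* consists of $A$ and a law of $(f,x,\epsilon)$. Let $\mathcal P(\theta,\delta)$ be the class of structures satisfying Assumptions 1–3. Its minimax risk is
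$$\mathcal R_T=\inf_{\check P}\sup_{\mathcal P(\theta,\delta)}\mathbb E\|\check P-P_A\|^2.$$
When $\hat A'\hat A=(N/K)I$, the loss $\|P_{\hat A}-P_A\|^2$ is within a factor $K$ of $\min_HN^{-1}\|\hat A-AH\|_F^2$, the loss considered by Wan et al. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K,L,\kappa$.

### 3.2. Identification and rates of convergence

**Theorem 1 (Exact identification).**

*(i) If $\delta\ge1500\,\theta^{-3/2}$, then any two structures in $\mathcal P(\theta,\delta)$ with the same law of $(y,x)$ have the same loading space.*

*(ii) If $\delta\le(\delta_0/8)\theta^{-3/2}$, then $\mathcal P(\theta,\delta)$ contains two structures with the same law of $(y,x)$ and $\|P_A-P_{\tilde A}\|=1/(3\theta)$. Hence $\mathcal R_T\ge1/(36\theta^2)$ for all $T$.*

PCA has risk at most $C\{(1+N/\theta)/T+\theta^{-2}\}$ over the whole class; see (4) below. Across a window of constant ratio in $\delta$, the ambiguity in the loading space therefore drops from the full order of the PCA bias to zero.

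**Theorem 2 (Oracle rate).** *Let $R=512L^2/\delta$ and suppose that $\theta\ge64(R+1)^2$. For all $N>K$ and $T\ge2$, FMIP satisfies*
$$\sup_{\mathcal P(\theta,\delta)}\mathbb E\|\hat P-P_A\|^2\le\frac{C_\delta}{T}\Big(1+\frac N\theta\Big),$$
*where $C_\delta$ depends only on $K,L,\kappa,\delta$. For every $\theta\ge1$, we have $\mathcal R_T\ge c\min\{1,N/(\theta T)\}$.*

The upper bound requires $\delta\ge C\theta^{-1/2}$, which is much more than identification needs. The next result shows that no estimator can close this gap.

**Theorem 3 (Minimax exponent).** *Fix $N,p,\theta$ and $\delta\ge1500\,\theta^{-3/2}$. There are $c_*,C_*>0$, not depending on $T$, such that*
$$c_*\,T^{-\min\{1,\,C\theta\delta^2\}}\le\mathcal R_T\le C_*\,T^{-\min\{1,\,c\theta\delta^2\}}.$$

Finally, we count the outside proxies.

**Proposition 3 (Number of outside proxies).** *Fix a law of $(f,x)$ satisfying the bounds in Assumption 1.*

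*(i) If $\mathcal G\cap\ker\Gamma=\{0\}$, then Assumption 3 holds for some $\delta>0$.*

*(ii) Otherwise, for every $N>K$ and $\theta\ge1$, there are two structures satisfying Assumptions 1–2, both with the given law of $f$ and the given $\Gamma$, that have the same law of $(y,x)$ and $\|P_A-P_{\tilde A}\|\ge1/(6\theta)$.*

Thus $\dim\mathcal G$ outside proxies are necessary. If they are correlated with the Gaussian factors at full rank, they also suffice for identification and the oracle rate once $\theta$ exceeds a finite level.

**Remark 1.** If $f$ and $\epsilon$ are only required to be uncorrelated, the rotation in the proof of Proposition 3 applies to every $u\in\ker\Gamma$, with $\sin\phi=1/(2L\sqrt\theta)$. The law of $f$ then changes but remains admissible. In that model, $K$ outside proxies are needed.

### 3.3. Discussion of the convergence rates

For $\theta=N$, the results are as follows. They include the case of no outside proxies.

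| Relevance | Loading space | Minimax risk |
|---|---|---|
| $\delta\le cN^{-3/2}$ | not identified | $T^{-1}+N^{-2}$, attained by PCA |
| $CN^{-3/2}\le\delta\le cN^{-1/2}$ | identified | $T^{-\Theta(N\delta^2)}$ as $T\to\infty$ |
| $\delta\ge CN^{-1/2}$ | identified | $T^{-1}$, attained by FMIP |

For fixed $\delta$, the last rate is uniform in $N$. FMIP then improves on the worst-case rate of PCA whenever $N^2=o(T)$.

To interpret the middle row, suppose that a factor is a standardized sum of $m$ independent skewed shocks, so that $\delta\asymp m^{-1/2}$. The errors can contain about $m/N$ further shocks of the same size. By adjusting the directions of these shocks, they can cancel the first $m/N$ orders of a small rotation of the loadings. The proof of the upper bound shows that, up to a constant, no higher order of cancellation is possible.

## 4. Discussion

Under independence and sub-Gaussian tails, outside proxies are needed for identification only in the Gaussian directions. They may still be valuable elsewhere, because Proposition 2 limits how well internal proxies can approximate the factors.

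The results concern thresholds and rates. The numerical thresholds are not optimized, and $C_\delta$ and $C_*$ come from compactness arguments and are not explicit. We have not studied finite-sample performance. The estimator behind Theorem 3 is a minimum-distance procedure for which we give no efficient algorithm. A data-driven choice of $R$, serial dependence, and growing $K$ remain open.

## Appendix A. Proof of Propositions

### A.1. Proof of Proposition 1

Write $\zeta=\xi+zb$. By independence,
$$\mathbb E\{h(s)\mid\epsilon\}=\frac1{2\pi i}\oint\frac{e^{\zeta'\eta}}{M_\eta(\zeta)}\,dz,$$
which vanishes by Cauchy's theorem. Hence $\mathbb E\{yh(s)\}=A\,\mathbb E\{fh(s)\}$. Since $\mathbb E(fe^{\zeta's})=\nabla M_f(H'\zeta)M_\eta(\zeta)$, we get $\mathbb E\{fh(s)\}=\gamma$. The last claim is the argument principle. ∎

### A.2. Proof of Proposition 2

We use the score identity for independent sums that underlies the inequality of Stam (1959). Let $\Sigma=\operatorname{cov}(\epsilon)$. When $I_f$ is finite, let $\varrho(f)$ be minus the gradient of the log-density of $f$. For smooth compactly supported $h$ and $u\in\mathcal G$, integration by parts gives
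$$\mathbb E\nabla h(y)=\Sigma^{-1}\mathbb E\{h(y)\epsilon\},\qquad \mathbb E\{h(y)u'f\}=u'A'\mathbb E\nabla h(y),\qquad \mathbb E\{h(y)\varrho(f)\}=A'\mathbb E\nabla h(y).$$
Substitute the first identity into the other two. The resulting identities extend by density to all square-integrable $h(y)$. Thus $x$ is uncorrelated with $u'f$ and with $\varrho(f)$. It follows that $\operatorname{cov}(f-B'x,\varrho(f))=I$, and the matrix Cauchy–Schwarz inequality completes the proof. ∎

### A.3. Proof of Proposition 3

In case (i), $\max\{\|\Gamma u\|,D_f(u)\}$ is a norm on $\mathbb R^K$, so it has a positive minimum on the unit sphere.

In case (ii), change coordinates so that $\mathbf e_1\in\mathcal G\cap\ker\Gamma$. Let $A=\sqrt\theta(\sqrt2\mathbf e_1,\mathbf e_2,\dots,\mathbf e_K)$, and let $\epsilon\sim N(0,I/4)$ be independent of $(f,x)$. Put $g=2\epsilon_{K+1}$ and $\sin\phi=1/(2\sqrt\theta)$, and define
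$$\tilde f_1=f_1\cos\phi+g\sin\phi,\qquad\tilde g=-f_1\sin\phi+g\cos\phi.$$
Then $\sqrt{2\theta}\,\mathbf e_1f_1+\frac12\mathbf e_{K+1}g=\tilde a\tilde f_1+\tilde b\tilde g$, where
$$\tilde a=\sqrt{2\theta}\cos\phi\,\mathbf e_1+\tfrac12\sin\phi\,\mathbf e_{K+1},\qquad \tilde b=-\sqrt{2\theta}\sin\phi\,\mathbf e_1+\tfrac12\cos\phi\,\mathbf e_{K+1}.$$
Replace $f_1$ by $\tilde f_1$, the first column of $A$ by $\tilde a$, and $\epsilon$ by $\tilde\epsilon=\epsilon-\epsilon_{K+1}\mathbf e_{K+1}+\tilde b\tilde g$. This leaves $(y,x)$, the law of $f$, and $\Gamma$ unchanged.

The new error is Gaussian, independent of the new factors, and uncorrelated with $x$. Its covariance has norm at most $1/4+\|\tilde b\|^2\le1$. Finally, $\theta\le\|\tilde a\|^2\le2\theta$, and $\|P_A-P_{\tilde A}\|=\sin\phi/(2\|\tilde a\|)\ge1/(6\theta)$. ∎

## Appendix B. Proof of Theorems in Section 3

### B.1. Some technical results

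Put $R_0=256L^2/\delta$. The following lemmas are proved in Appendix C. The first finds a zero of $M_f$ that the errors cannot absorb.

**Lemma 1.** *Let $f$ satisfy Assumption 1, and let $u$ be a real unit vector with $D_f(u)\ge\delta\ge1500\,\theta^{-3/2}$. Let $G$ be entire on $\mathbb C^K$, with $G(0)=1$ and $|G(\xi)|\le e^{\|\xi\|^2/\theta}$. Then there is $\xi_0$ with $\|\xi_0\|<R_0$ such that $M_f(\xi_0+zu)$ and $G(\xi_0+zu)$ vanish at $z=0$ to finite orders $m$ and $k$, where*
$$m>k\ge0,\qquad k\le8R_0^2/\theta.$$

**Lemma 2.** *Let $a$ be a nonzero element of a real vector space $\mathbb V$, and define the shift $(S\sigma)(g)=\sigma(g-a)$. Let $k\ge1$ be an integer and $J=16k^4+1$. Suppose that $\sigma:\mathbb V\to\mathbb Z$ is finitely supported and*
$$\|(1+S+\dots+S^{j-1})\sigma\|_1\le2k\qquad(1\le j\le J).$$
*Then $\sum_g\sigma(g)g=m'a$ for an integer $m'$ with $|m'|\le k$.*

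For two structures, define
$$d=\sup_{\zeta\in\mathbb C^N,\ \|\zeta\|\le R_0+2}|M_y(\zeta)-M_{\tilde y}(\zeta)|+\|\mathbb Exy'-\mathbb E\tilde x\tilde y'\|.$$

**Lemma 3 (Stability).** *Fix $N,p,\theta$ and $\delta\ge1500\,\theta^{-3/2}$, and let $r=\max\{1,3\lfloor8R_0^2/\theta\rfloor\}$. There is $C_*<\infty$ such that $\|P_A-P_{\tilde A}\|^r\le C_*d$ for all pairs of structures in $\mathcal P(\theta,\delta)$.*

For the lower bounds, let $U_1,U_2,\dots$ be i.i.d., equal to $\sqrt2$ with probability $1/3$ and to $-1/\sqrt2$ otherwise. They are standardized, and Hoeffding's lemma gives $M_U(v)\le\exp\{(9/8)v^2/2\}$.

**Lemma 4.** *There is $\delta_0\in(0,1]$, depending only on $K$, with the following property. Let the coordinates of $f$ be independent copies of $\sqrt{1-m\beta^2}\,g+\beta\sum_{l\le m}U_l$, where $m\ge1$, $0<\beta\le m^{-1/2}$, and $g\sim N(0,1)$ is independent of the $U_l$. Then $f$ satisfies Assumption 1, and $D_f(u)\ge\delta_0m\beta^3$ for all unit $u$.*

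In the lower bounds below we take $x=0$.

We also use two standard facts. First, the laws obeying a fixed sub-Gaussian bound form a weakly compact set. On this set, weak convergence implies locally uniform convergence of moment generating functions and their derivatives, by uniform integrability and Montel's theorem. In particular, $D_f(u)$ is jointly continuous in $u$ and the law of $f$.

Second, let $\varphi_t$ be i.i.d. vector-valued entire functions with locally bounded second moments. The sub-mean-value inequality gives
$$\mathbb E\sup_{\|\zeta\|\le\rho}\Big\|\frac1n\sum_{t\le n}\varphi_t(\zeta)-\mathbb E\varphi_1(\zeta)\Big\|^2\le\frac{C'}n\sup_{\|\zeta\|\le\rho+1}\mathbb E\|\varphi_1(\zeta)\|^2,\tag{2}$$
where $C'$ depends only on $\rho$ and the dimension of $\zeta$.

### B.2. Proof of Theorem 1

Part (i) is Lemma 3 with $d=0$.

For (ii), take the factors of Lemma 4 with $m=1$ and $\beta=1/(2\sqrt\theta)$. Let $a=\mathbf e_1$ and $\tilde a=\cos\phi\,\mathbf e_1+\sin\phi\,\mathbf e_{K+1}$, where $\sin\phi=1/(3\theta)$. With all summands independent, set
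$$A=\sqrt\theta(a,\mathbf e_2,\dots,\mathbf e_K),\qquad\epsilon=\tfrac12\tilde aU+N(0,I/3),$$
$$\tilde A=\sqrt\theta(\tilde a,\mathbf e_2,\dots,\mathbf e_K),\qquad\tilde\epsilon=\tfrac12aU+N(0,\tilde\Sigma),$$
where $\tilde\Sigma=I/3+(\theta-\frac14)(aa'-\tilde a\tilde a')$. The eigenvalues of $\tilde\Sigma$ lie in $[0,2/3]$. Since $2/3+9/32<1$, both errors satisfy Assumption 1.

In both structures, the first factor and the error together contribute $\frac12(aU_1+\tilde aU_2)$ plus an independent Gaussian vector with covariance $(\theta-\frac14)aa'+I/3$. The laws of $y$ therefore agree, while $\|P_A-P_{\tilde A}\|=\sin\phi$. The risk bound follows from the triangle inequality. ∎

### B.3. Proof of Theorem 2

Let $\varepsilon=(1+N/\theta)/T_0$. We may assume $\varepsilon\le1$, since the loss is at most one. In Parts 2 and 3, constants may also depend on $\delta$.

**Part 1: the portfolios.** For i.i.d. vectors with bounded sub-Gaussian norm, integrating the tail bound in Vershynin (2010, Remark 5.40) gives
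$$\mathbb E\Big\|T_0^{-1}\sum\epsilon_t\epsilon_t'-\mathbb E\epsilon\epsilon'\Big\|^2\le C(N/T_0+N^2/T_0^2).$$
The factor term and the cross terms of $\hat\Sigma-\mathbb E\hat\Sigma$ have mean squared Frobenius norms at most $C\theta^2/T_0$ and $C\theta N/T_0$. Hence
$$\mathbb E\|\hat\Sigma-\mathbb E\hat\Sigma\|^2\le C\theta^2\varepsilon,\qquad\|\mathbb E\hat\Sigma-AA'\|\le1.\tag{3}$$
These bounds hold for every $\theta\ge1$. With the Davis–Kahan theorem they give
$$\mathbb E\|\hat P_{\rm PCA}-P_A\|^2\le C(\varepsilon+\theta^{-2}).\tag{4}$$

By (3), the event $\|\hat\Sigma-AA'\|\le\theta/4$ fails with probability at most $C\varepsilon$. Condition on a first subsample in this event. The $K$-th eigenvalue of $\hat\Sigma$ is at least $3\theta/4$, so $\|W\|^2\le4/(3\theta)$. Also
$$HH'\succeq W'\hat\Sigma W-I/3\succeq2I/3.$$
Thus the singular values of $H$ lie in $[1/2,2\sqrt\kappa]$.

For $\|\zeta\|\le R+1$, put $\beta=\|W\|\|\zeta\|\le1/4$. By Cauchy–Schwarz,
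$$|M_\eta(\zeta)-1|\le\mathbb E\big(|\zeta'\eta|e^{|\operatorname{Re}\zeta'\eta|}\big)\le\sqrt2\,\beta e^{\beta^2}<1/2.\tag{5}$$

**Part 2: relevance.** Let $\mu(\omega)$ and $\mu_f(\omega)$ be the minima of $|M_s(\zeta)|$ and $|M_f(H'\zeta)|$ on the circle $\zeta=\xi+zb$, $|z|=1$. By (5), $\mu_f/2\le\mu\le2\mu_f$. Put $V(\zeta)=\mathbb E(ye^{\zeta's})$. Proposition 1 gives
$$c(\omega):=\frac1{2\pi i}\oint\frac{\mu(\omega)^2}{M_s(\zeta)}V(\zeta)\,dz=\mu(\omega)^2A\gamma(\omega),$$
where both sides are read as zero when $\mu(\omega)=0$.

If $0\le\mu_j\le|M_j|$ for $j=1,2$, then, with $0/0=0$,
$$\Big|\frac{\mu_1^2}{M_1}-\frac{\mu_2^2}{M_2}\Big|\le2|\mu_1-\mu_2|+|M_1-M_2|.\tag{6}$$
Indeed, for $|M_1|\ge|M_2|>0$ the difference equals $(\mu_1^2-\mu_2^2)/M_1+\mu_2^2(M_2-M_1)/(M_1M_2)$, and the case $M_2=0$ is immediate. Consequently, $\mu_f^2\gamma$ is jointly continuous in $\omega$, $H$ and the law of $f$.

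Suppose that $u$ is a unit vector with $D_f(u)\ge\delta$. Apply Lemma 1 with $G\equiv1$, and take $\xi=(H')^{-1}\xi_0$ and $b=\rho(H')^{-1}u$ for a small $\rho>0$. This $\omega$ lies in $\Omega$, and it has $\mu_f(\omega)>0$ and $u'\gamma(\omega)=m/\rho\neq0$. Hence
$$\int_\Omega|\mu_f^2\,u'\gamma|^2\,d\omega>0.$$
The triples (law of $f$, $H$, $u$) under consideration form a compact set that does not depend on $N$ or $\theta$. The integral therefore has a uniform positive lower bound.

Define the real-linear map
$$\mathcal Tv=\big(\Gamma A'v,\ v'c(\cdot)\big)\in\mathbb R^p\oplus L^2(\Omega;\mathbb C),\qquad v\in\mathbb R^N.$$
It depends on $v$ only through $A'v$, so its rank is at most $K$. Assumption 3 and the preceding bound give
$$\|\mathcal Tv\|^2\ge c\|A'v\|^2\ge c\theta\|P_Av\|^2.\tag{7}$$

**Part 3: sampling error.** Let $\hat V$ be the empirical version of $V$. Let $\Delta_0$ and $\Delta_1$ be the suprema of $|\hat M-M_s|$ and $\|\hat V-V\|$ over $\|\zeta\|\le R+1$.

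For $\|\zeta\|\le R+2$ we have $\mathbb E|e^{\zeta's}|^4\le C$. Also $\mathbb E\|y\|^4\le C(N+\theta)^2$ and $\|\mathbb Eyy'\|\le C\theta$. Cauchy–Schwarz and (2) give $\|V(\zeta)\|\le C\sqrt\theta$ and
$$\mathbb E\Delta_0^2\le C/T_0,\qquad\mathbb E\Delta_1^2+\mathbb E\|\hat\Sigma_{xy}-\Gamma A'\|^2\le C\theta\varepsilon.$$
The event $\Delta_0>1$ has probability at most $C/T_0$. On its complement, (6) and $|\hat\mu-\mu|\le\Delta_0$ yield
$$\sup_\omega\|\hat c(\omega)-c(\omega)\|\le C(\Delta_1+\sqrt\theta\,\Delta_0).$$
Put $\hat{\mathcal T}v=(\hat\Sigma_{xy}v,v'\hat c(\cdot))$ and $\Delta=\|\hat{\mathcal T}-\mathcal T\|$. Then $\mathbb E(\Delta^2\mathbf 1\{\Delta_0\le1\})\le C\theta\varepsilon$.

We have $v'\hat Qv=\|\hat{\mathcal T}v\|^2$, and the $(K+1)$-th singular value of $\hat{\mathcal T}$ is at most $\Delta$. Every unit $v$ with $\hat Pv=0$ therefore satisfies $\|\mathcal Tv\|\le2\Delta$. Since the two projections have equal rank, (7) gives
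$$\|\hat P-P_A\|^2=\|P_A(I-\hat P)\|^2\le C\Delta^2/\theta.$$
Taking expectations and adding the two exceptional probabilities proves the upper bound.

**Part 4: the lower bound.** Take the factors of Lemma 4 with $m=\beta=1$, and $\epsilon\sim N(0,I)$. For $\tau\in\{\pm1\}^{N-K}$, let
$$A_\tau=\sqrt\theta\Big(\mathbf e_1+\lambda\sum_j\tau_j\mathbf e_{K+j},\ \mathbf e_2,\dots,\mathbf e_K\Big),\qquad\lambda^2=\min\Big\{\frac1{4\theta T},\frac1{N-K}\Big\}.$$
Even with the factors revealed, the Kullback–Leibler divergence between neighboring $\tau$ is $2T\theta\lambda^2\le1/2$. Moreover, $\|P_{A_\tau}-P_{A_{\tilde\tau}}\|^2$ is at least $\lambda^2$ times the Hamming distance. Assouad's lemma (Tsybakov, 2009) gives $\mathcal R_T\ge c\lambda^2(N-K)$. Finally, $N-K\ge N/(K+1)$. ∎

### B.4. Proof of Theorem 3

Here $C'$ denotes constants that do not depend on $T$ or on the parameter $\alpha$ below.

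**Upper bound.** The distance $d$ is also defined between a structure and the empirical distribution of $(y,x)$. Let $\hat d$ be its value at the true structure. By (2), $\mathbb E\hat d^2\le C'/T$ uniformly over the class.

From a countable $d$-dense subset of $\mathcal P(\theta,\delta)$, select a structure whose distance to the empirical distribution is within $T^{-1/2}$ of the infimum. Its distance to the true structure is at most $2\hat d+T^{-1/2}$. By Lemma 3 and Jensen's inequality, its loading space has risk at most $C'T^{-1/r}$. The definition of $r$ gives $1/r\ge\min\{1,c\theta\delta^2\}$.

**Lower bound.** Put $m=\lfloor\delta_0^2/\delta^2\rfloor$ and $k=\lfloor m/(4\theta)\rfloor$. Take the factors of Lemma 4 with $\beta=m^{-1/2}$, so that $f_1=m^{-1/2}\sum_{l\le m}U_l$.

The first $k$ power sums of $k$ real numbers have a nonsingular Jacobian at $(1,\dots,k)$, by the Vandermonde formula. For some small $\lambda>0$, the inverse function theorem therefore gives real $b_1,\dots,b_k$ such that the two vectors
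$$(\underbrace{0,\dots,0}_m,1,\dots,k),\qquad(\underbrace{\lambda,\dots,\lambda}_m,b_1,\dots,b_k)$$
have the same power sums of orders $1,\dots,k$. If $k=0$, take $\lambda=1$.

For either vector $v$ and a small $\alpha>0$, define
$$A=\sqrt\theta(\mathbf e_1+\alpha v_1\mathbf e_{K+1},\mathbf e_2,\dots,\mathbf e_K),$$
$$\epsilon=\sqrt{\theta/m}\sum_{l=m+1}^{m+k}U_l(\mathbf e_1+\alpha v_l\mathbf e_{K+1})+N(0,I/2).$$
Since $k\theta/m\le1/4$, both structures lie in $\mathcal P(\theta,\delta)$ for small $\alpha$. Their loading spaces are at distance at least $\alpha\lambda/2$.

Reveal $\bar U=\sum_{l\le m+k}U_l$. Given $\bar U$, the coordinate $y_{K+1}$ is independent of the other coordinates, whose law is the same in both structures. Moreover,
$$\sqrt2\,y_{K+1}=\alpha Z_v+N(0,1),\qquad Z_v=\sqrt{2\theta/m}\sum_{l\le m+k}v_lU_l.$$
By exchangeability, $\mathbb E(Z_v^j\mid\bar U)$ is a symmetric polynomial of degree $j$ in $v$. It is thus a polynomial in the first $j$ power sums, and it agrees for the two vectors when $j\le k$.

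The conditional density of $\sqrt2y_{K+1}$ at $q$, divided by the standard normal density, is
$$\mathbb E\{\exp(\alpha Z_vq-\alpha^2Z_v^2/2)\mid\bar U\}.$$
This is entire in $\alpha$. Since $Z_v$ is bounded, its modulus is at most $C'e^{C'|q|}$ for complex $|\alpha|\le1$, and it is at least $e^{-C'|q|}/C'$ for real $|\alpha|\le1$. The two versions agree to order $k$ at $\alpha=0$. By Schwarz's lemma, they differ by at most $C'\alpha^{k+1}e^{C'|q|}$. The chi-square divergence for one observation is therefore at most $C'\alpha^{2k+2}$.

Take $\alpha$ to be a small multiple of $T^{-1/(2k+2)}$. Le Cam's two-point bound gives $\mathcal R_T\ge c_*T^{-1/(k+1)}$. Finally,
$$\frac1{k+1}\le\min\{1,4\theta/m\}\le\min\{1,8\theta\delta^2/\delta_0^2\}.\qquad∎$$

## Appendix C. Proof of Lemmas

### C.1. Proof of Lemma 1

Suppose that $h$ is entire on $\mathbb C$, with $h(0)=1$ and $|h(z)|\le e^{a|z|^2}$. Jensen's formula shows that $h$ has at most $8a\rho^2$ zeros in $|z|\le\rho$. Its zeros $z_l$, counted with multiplicity, thus satisfy
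$$|z_l|\ge(8a)^{-1/2},\qquad\sum_{|z_l|\ge\rho}|z_l|^{-3}\le24a/\rho.\tag{8}$$
Near the origin, write $\log M_f(\xi)=\xi'\xi/2+\sum_{j\ge3}\psi_j(\xi)$, where $\psi_j$ is homogeneous of degree $j$. Hadamard's factorization of $z\mapsto M_f(z\xi)$, which has order at most two, gives
$$\psi_j(\xi)=-\frac1j\sum_{z:\,M_f(z\xi)=0}z^{-j},\qquad j\ge3.\tag{9}$$

The zero set of a nonzero entire function on $\mathbb C^K$ is a locally finite union of irreducible hypersurfaces, each with a multiplicity. Conversely, every such union with multiplicities is the zero divisor of an entire function (Chirka, 1989; Hörmander, 1990, Chapter V). Call a component $Z$ of $\{M_f=0\}$ *invariant* if $Z+\mathbb Cu=Z$.

We claim that some non-invariant component meets $\{\|\xi\|<R_0\}$ and has larger multiplicity in $M_f$ than in $G$.

Suppose not, and factor $M_f=F_0F_1F_2$ into entire functions as follows. The function $F_0$ carries the invariant components. These form a cylinder, so we can choose $F_0$ constant in the direction $u$. The function $F_1$ carries the other components that meet the ball, so by our supposition it divides $G$. The function $F_2$ has no zeros in the ball.

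Let $\|\xi\|\le2$. The zeros of $F_1(z\xi)$ are among those of $G(z\xi)$, to which (8) applies with $a=4/\theta$. The zeros of $F_2(z\xi)$ are zeros of $M_f(z\xi)$ of modulus at least $R_0/2$, and (8) applies with $a=2L^2$. Since $\delta\le1$ forces $\theta\ge128$, all these zeros have modulus at least two. They satisfy
$$\sum|z|^{-3}\le\Lambda:=544\,\theta^{-3/2}+96L^2/R_0.$$

Now let $\|\xi\|\le1$ and $t\in\mathbb C$ with $|t|\le1$. The zeros from $F_0$ contribute equally to (9) at $\xi$ and at $\xi+tu$. Hence
$$|\psi_j(\xi+tu)-\psi_j(\xi)|\le(2/j)2^{3-j}\Lambda.$$
By Cauchy's estimate, the same bound holds for $|\partial_u\psi_j(\xi)|$. Thus $\Psi=\sum_{j\ge3}\partial_u\psi_j$ converges uniformly on the closed unit ball, with $|\Psi|\le4\Lambda/3$. The identity $\partial_uM_f-(u'\xi)M_f=\Psi M_f$ holds near zero, and hence on that ball. At $\xi=iv$ we have $|M_f|\le1$, so
$$D_f(u)\le4\Lambda/3\le726\,\theta^{-3/2}+\delta/2<\delta.$$
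This contradiction proves the claim.

Let $Z$ be such a component, with multiplicities $m>k$ in $M_f$ and $G$. The points of $Z$ that are regular points of $\{M_fG=0\}$ are dense in $Z$. Near such a point in the ball, $M_f$ and $G$ equal $\chi^m$ and $\chi^k$ times nonvanishing functions, where $\chi$ defines $Z$ and $\nabla\chi\ne0$.

If $\partial_u\chi$ vanished on this whole piece of $Z$, then $u$ would be tangent to it. For small $t$, the irreducible hypersurfaces $Z$ and $Z+tu$ would share an open piece and so coincide, making $Z$ invariant. We can therefore choose $\xi_0$ on the piece with $\partial_u\chi(\xi_0)\neq0$. The orders along $\xi_0+zu$ are then $m$ and $k$.

Finally, $G(z\xi_0)$ vanishes to order at least $k$ at $z=1$. Jensen's bound gives $k\le8R_0^2/\theta$. ∎

### C.2. Proof of Lemma 2

Define $F=\sum_{i\ge0}S^i\sigma$, which is a finite sum at each point. The hypothesis says that $\|F-S^jF\|_1\le2k$ for $1\le j\le J$.

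Take $j=2k+1$ and $g\in\mathbb V$. The $2k+1$ progressions $g-ia+j\mathbb Za$, $0\le i\le2k$, are disjoint, so one of them misses the support of $F-S^jF$. On that progression $F$ is constant. The constant is zero, because $F(g-la)=0$ for large $l$.

Thus, if $F(g)\ne0$, then $F(g-ia)=0$ for some $1\le i\le2k$, and $F(g)=\sum_{l=0}^{i-1}\sigma(g-la)$. It follows that
$$\operatorname{supp}F\subset\operatorname{supp}\sigma+\{0,\dots,2k-1\}a.$$
So $\operatorname{supp}F$ has at most $4k^2$ points and at most $16k^4$ differences. For some $j\le J$, the supports of $F$ and $S^jF$ are therefore disjoint, which gives $\|F\|_1\le k$. Since $\sigma=F-SF$, we have $\sum_g\sigma(g)g=-\big(\sum_gF(g)\big)a$. ∎

### C.3. Proof of Lemma 3

Suppose that the lemma fails. Then there are pairs of structures, indexed by $n$, with distinct loading spaces and $d_n/\|P_{A_n}-P_{\tilde A_n}\|^r\to0$.

**Part 1: a direction without a proxy.** Choose a real unit vector $w_n$ with $\tilde A_n'w_n=0$ and $\|P_{A_n}w_n\|=\|P_{A_n}-P_{\tilde A_n}\|$. Write $A_n'w_n=\alpha_nu_n$, with $\alpha_n>0$ and $\|u_n\|=1$. Then $\|P_{A_n}-P_{\tilde A_n}\|\le\alpha_n\le\sqrt{\kappa\theta}$, so
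$$d_n=o(\alpha_n^j),\qquad0\le j\le r.\tag{10}$$
Applying the two cross-covariance matrices to $w_n$ gives $\alpha_n\|\Gamma_nu_n\|\le d_n$. By Assumption 3, $D_{f_n}(u_n)\ge\delta$ for large $n$.

Pass to a subsequence along which $A_n,u_n,w_n$ and the laws of $f_n,\epsilon_n,\tilde\epsilon_n$ converge, and drop the index for the limits. Then $D_f(u)\ge\delta$. Put $B_n=A_n(A_n'A_n)^{-1}$, so that $\|B_n\|\le\theta^{-1/2}$. Apply Lemma 1 with
$$G(\xi)=M_\epsilon(B\xi)M_{\tilde\epsilon}(B\xi).$$
We obtain $\xi_0$ and orders $m>k$, with $3k\le r$.

**Part 2: comparing zeros.** Define $\zeta_n(z,t)=B_n(\xi_0+zu_n)+tw_n$. Then
$$M_{y_n}(\zeta_n)=M_{f_n}\big(\xi_0+(z+\alpha_nt)u_n\big)\,M_{\epsilon_n}(\zeta_n),$$
$$M_{\tilde y_n}(\zeta_n)=M_{\tilde f_n}\big(\tilde A_n'B_n(\xi_0+zu_n)\big)\,M_{\tilde\epsilon_n}(\zeta_n).$$
As $t$ varies, the zeros in $z$ from $f_n$ are translated, while those from $\tilde f_n$ stay fixed.

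Choose $\rho\in(0,1)$ such that $(M_fG)(\xi_0+zu)\ne0$ for $0<|z|\le\rho$. By uniform convergence and Rouché's theorem, there is $\tau\in(0,1)$ with the following properties for large $n$ and $0\le t\le\tau$. The three functions coming from $f_n,\epsilon_n,\tilde\epsilon_n$ are bounded away from zero on $|z|=\rho$. The first has $m$ zeros inside the circle, and the other two have $k$ in total.

Suppress the index $n$ on measures. Let $\nu$ and $\tilde\nu$ count the zeros in the disc from $f_n$ and $\tilde f_n$ at $t=0$. Let $q_t$ and $\tilde q_t$ count those from $\epsilon_n$ and $\tilde\epsilon_n$. Let $S_t$ be translation by $-\alpha_nt$. No zero crosses the circle, so the two products have zero measures $S_t\nu+q_t$ and $\tilde\nu+\tilde q_t$.

Since $\|\zeta_n\|\le R_0+2$, the ratio of the two products is $1+O(d_n)$ on the circle. They therefore have equally many zeros. By the argument principle and integration by parts, the $j$-th power sums of their zeros differ by
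$$-\frac j{2\pi i}\oint_{|z|=\rho}z^{j-1}\log\frac{M_{\tilde y_n}(\zeta_n)}{M_{y_n}(\zeta_n)}\,dz=O(d_n).$$
Write $\approx$ for equality of each fixed moment up to $O(d_n)$. This relation is preserved by bounded translations. Subtracting the relation at $t=0$ from that at $t$ gives
$$S_t\nu-\nu\approx\sigma^t:=(\tilde q_t+q_0)-(q_t+\tilde q_0).\tag{11}$$
The measure $\sigma^t$ consists of $k$ positive and $k$ negative unit atoms. If $k=0$, the first moment in (11) gives $m\alpha_n\tau=O(d_n)$, contrary to (10). Assume from now on that $k\ge1$.

**Part 3: too few zeros to compensate.** Put $J=16k^4+1$, $S=S_{\tau/J}$ and $\sigma_j=\sigma^{j\tau/J}$. By (11),
$$\sigma_{j+1}-\sigma_j-S^j\sigma_1\approx0,\qquad1\le j<J.\tag{12}$$
The measure $\nu$ has dropped out. The left side has $3k$ positive and $3k$ negative unit atoms, all in a fixed disc.

We use Newton's identities and Ostrowski's root perturbation theorem (see Bhatia, Elsner and Krause, 1990) in the following form. If two lists of $D$ points in a fixed disc have power sums of orders $1,\dots,D$ that differ by $O(d_n)$, they can be paired at distances $O(d_n^{1/D})$. By (10), the positive and negative atoms in (12) can therefore be paired at distances $o(\alpha_n)$.

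Label the atoms of each $\sigma_j$. Pass to a subsequence along which these finitely many pairings of labels are constant. Let $\mathbb V$ be the vector space of complex sequences modulo those that are $o(\alpha_n)$. Each labeled atom defines an element of $\mathbb V$, and $S$ becomes translation by the nonzero element $a=(-\alpha_n\tau/J)_n$.

Paired atoms coincide in $\mathbb V$, so (12) becomes an exact identity between integer-valued functions on $\mathbb V$. Thus
$$\sigma_j=(1+S+\dots+S^{j-1})\sigma_1,\qquad\|\sigma_j\|_1\le2k\qquad(1\le j\le J).$$
The first moment in (11), together with $d_n=o(\alpha_n)$, gives $\sum_g\sigma_1(g)g=ma$. Lemma 2 then implies $m\le k$, a contradiction. ∎

### C.4. Proof of Lemma 4

The sub-Gaussian bound follows from independence and $9/8\le L^2$.

Since $\mathbb EU^3=1/\sqrt2$, there is an absolute constant $v_0\in(0,1]$ such that $|(\log M_U)'(z)-z|\ge|z|^2/4$ for $|z|\le v_0$, where the prime denotes differentiation. For each coordinate of $f$,
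$$(\log M_{f_j})'(z)-z=m\beta\{(\log M_U)'(\beta z)-\beta z\}.$$
Also $|M_{f_j}(iv_0)|\ge1-v_0^2/2\ge1/2$. Taking $v=v_0\mathbf e_j$ in the definition of $D_f$ gives $D_f(u)\ge|u_j|m\beta^3v_0^2/8$. Some coordinate has $|u_j|\ge K^{-1/2}$, so the lemma holds with $\delta_0=v_0^2/(8\sqrt K)$. ∎
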